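# The Papini Condition for Best τ_C-Approximation from Suns

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is proved that, for a τ_C-sun which is an existence set in an arbitrary real normed space, the τ_C-Papini condition is equivalent to the τ_C-Kolmogorov condition and characterizes best τ_C-approximations. A weak local form of the condition already suffices. Among existence sets, this equivalence characterizes τ_C-suns. Examples show that existence cannot be replaced by closedness, even in a Banach space, and that a closed τ_C-regular subset of a three-dimensional space need not be strongly τ_C-regular. This settles two questions of Luo, Li and Yao. For the larger class of τ_C-B-suns, the Papini condition is shown to characterize best τ_C-approximations if the space has dimension at most five, or if C has at most countably many exposed faces of dimension at least two. This last characterization fails in C[0,1].

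**Keywords:** Minkowski function; best τ_C-approximation; Papini condition; Kolmogorov condition; sun; regular set.

**Mathematics Subject Classification:** 41A65

## 1 Introduction

Throughout, $X$ is a real normed space and $C\subseteq X$ is a bounded closed convex set with $0\in\operatorname{int}C$. Its Minkowski function is $p_C(u)=\inf\{t>0:u\in tC\}$. For a nonempty set $G\subseteq X$ and $x\in X$, put

$$\tau_C(x;G):=\inf_{g\in G}p_C(g-x),\qquad \mathrm P_G^C(x):=\{g\in G:p_C(g-x)=\tau_C(x;G)\}.$$

The elements of $\mathrm P_G^C(x)$ are the best $\tau_C$-approximations to $x$ from $G$. The set $G$ is an *existence set* if $\mathrm P_G^C(x)\ne\emptyset$ for every $x$. The classical theory corresponds to taking for $C$ the unit ball.

Two first-order tests are available for a candidate $g_0\in G$. The Kolmogorov condition uses the supporting functionals at $g_0-x$ and is always sufficient. The Papini condition [12] uses those at $g-x$, for $g\in G$, and is always necessary. For convex $G$ the two agree, by Minty's lemma on variational inequalities; see [7] for related results on star-shaped sets.

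The sets for which the Kolmogorov condition is necessary are well understood; see [4–6,15]. The main theorem of Luo, Li and Yao, in its global form [9, Corollary 3.1], identifies them with the $\tau_C$-suns and with the $\tau_C$-regular sets. Later work treats simultaneous approximation [10] and suns in general asymmetric spaces [2].

Less is known about the Papini condition. The closest earlier result known to us is [9, Theorem 3.1], where it is shown to imply the Kolmogorov condition under *strong* regularity, a notion going back to [15]. Two questions were left open there, even for norms:

- Does regularity imply strong regularity [9, Remark 3.2]?
- Does the Papini condition imply the Kolmogorov condition under regularity alone [9, Remark 3.4]?

Our first purpose is to add the Papini condition to the main theorem of [9]. We prove that an existence set is $\tau_C$-regular if and only if the two conditions are equivalent on it (Theorem 3.2). It is then enough to test the points $g$ near $g_0$, with one supporting functional for each. No further assumption on $X$ or $C$ is needed. So the second question has a positive answer for existence sets. For arbitrary closed sets the answer is negative (Example 3.2). The first question has a negative answer even for existence sets in $\mathbb R^3$ (Example 3.1), so Theorem 3.2 cannot be obtained through strong regularity.

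Our second purpose is to treat $\tau_C$-B-suns, for which the Kolmogorov condition need not be necessary. The Papini condition still characterizes best $\tau_C$-approximations from these sets if $\dim X\le5$, or if $C$ has at most countably many exposed faces of dimension at least two (Theorem 4.1). Some restriction is needed (Example 4.1). The case of a general $C$ in finite dimension at least six remains open.

In the terminology of the survey [1], a $\tau_C$-sun which is an existence set is a *strict sun*, and a $\tau_C$-B-sun is a *sun*.

## 2 Preliminaries

Write $C^\circ=\{x^*\in X^*:x^*\le1\text{ on }C\}$. We use the following standard facts; see [14]. The function $p_C$ is sublinear, and there are $\mu,\nu>0$ such that

$$\mu\|u\|\le p_C(u)=\max_{x^*\in C^\circ}x^*(u)\le\nu\|u\|,\quad\forall\,u\in X.$$

In particular, $\tau_C(\cdot;G)$ is Lipschitz. The set

$$\Sigma_u:=\{x^*\in C^\circ:x^*(u)=p_C(u)\}$$

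is nonempty, convex and weak\*-compact, and $\Sigma_{su}=\Sigma_u$ for $s>0$.

**Proposition 2.1.** *Let $z,v\in X$, let $\varphi(t)=p_C(z+tv)$, and let $x^*\in\Sigma_{z+tv}$.*

**(i)** *If $t<t'$ and $y^*\in\Sigma_{z+t'v}$, then*
$$x^*(v)\le\frac{\varphi(t')-\varphi(t)}{t'-t}\le y^*(v).$$

**(ii)** *If $x^*(v)=0$, then $t$ minimizes $\varphi$ on $\mathbb R$.*

*Proof.* For every $r\in\mathbb R$ we have $\varphi(r)\ge x^*(z+rv)=\varphi(t)+(r-t)x^*(v)$. Both assertions follow from this inequality and its counterpart for $y^*$. □

The next two results are needed only in Section 4. The first is a special case of Bates' version of Sard's theorem [3], and the second is due to Moreau [11]. Here $|\cdot|$ is the Euclidean norm and $\partial$ is the convex subdifferential.

**Proposition 2.2.** *If $d\le2$ and $f:\mathbb R^d\to\mathbb R$ has a Lipschitz gradient, then the set of critical values of $f$ has Lebesgue measure zero.*

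**Proposition 2.3.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and let $e_f(y)=\min_{b}\{f(b)+\frac12|y-b|^2\}$. Then $e_f$ has a Lipschitz gradient. If $\beta\in\partial f(a)$, then*
$$e_f(a+\beta)=f(a)+\tfrac12|\beta|^2\quad\text{and}\quad\nabla e_f(a+\beta)=\beta.$$

## 3 Characterization of the best τ_C-approximation by the Papini condition

From now on $x\in X$ and $g_0\in G$, and we write $x_\lambda=g_0+\lambda(x-g_0)$ for $\lambda>0$. The notions below are those of [9], except for Definition 3.2(c).

**Definition 3.1.** *The point $g_0$ is a $\tau_C$-solar point of $G$ with respect to $x$ if either $g_0\notin\mathrm P_G^C(x)$, or $g_0\in\mathrm P_G^C(x_\lambda)$ for all $\lambda>0$. It is a $\tau_C$-solar point of $G$ if this holds for every $x$. A $\tau_C$-sun is a set all of whose points are $\tau_C$-solar.*

**Definition 3.2.** *The pair $(x,g_0)$ satisfies*

**(a)** *the $\tau_C$-Kolmogorov condition ($\tau_C$-KC) if $\max_{x^*\in\Sigma_{g_0-x}}x^*(g-g_0)\ge0$ for all $g\in G$;*

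**(b)** *the $\tau_C$-Papini condition ($\tau_C$-PC) if $\max_{x^*\in\Sigma_{g-x}}x^*(g_0-g)\le0$ for all $g\in G$;*

**(c)** *the weak $\tau_C$-PC if*
$$\min_{x^*\in\Sigma_{g-x}}x^*(g_0-g)\le0\tag{3.1}$$
*for all $g\in G$, and the local weak $\tau_C$-PC if (3.1) holds for all $g\in G$ in some neighborhood of $g_0$.*

**Definition 3.3.** *Call a weak\*-closed set $A$ admissible for $(x,g_0)$ if*
$$\operatorname{ext}\Sigma_{g_0-x}\subseteq A\subseteq\overline{\operatorname{ext}C^\circ}^{\,*}\quad\text{and}\quad\min_{x^*\in A}x^*(g_0-g)>0\ \text{ for some }g\in G.$$
*The set $G$ is $\tau_C$-regular if, for every pair $(x,g_0)$ and every admissible $A$, there are $g_n\in G$ with $g_n\to g_0$ and*
$$x^*(g_0-g_n)>x^*(g_0-x)-p_C(g_0-x),\quad\forall\,x^*\in A,\ \forall\,n.$$
*It is strongly $\tau_C$-regular if the same holds with the right-hand side replaced by $0$.*

The following is contained in [9, Theorems 3.1 and 3.2, Corollary 3.1].

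**Proposition 3.1.**

**(i)** *The $\tau_C$-KC for $(x,g_0)$ implies $g_0\in\mathrm P_G^C(x)$, which in turn implies the $\tau_C$-PC.*

**(ii)** *If $g_0\in\mathrm P_G^C(x)$, then $g_0$ is $\tau_C$-solar with respect to $x$ if and only if $(x,g_0)$ satisfies the $\tau_C$-KC.*

**(iii)** *$G$ is a $\tau_C$-sun if and only if it is $\tau_C$-regular.*

We first show that strong regularity is a real restriction.

**Example 3.1.** Let $C$ be the unit ball of $X=\mathbb R^3$ with the norm $\|(a,b,s)\|=\sqrt{a^2+b^2}+|s|$, and let
$$G=\{(a,b,s):5b=|s|\}.$$
For $x=(a,b,s)$ and $g=(a',|s'|/5,s')\in G$,
$$\|g-x\|\ge\big||s'|/5-b\big|+|s'-s|\ge\big||s|/5-b\big|+\tfrac45|s'-s|.$$
It follows that $(a,|s|/5,s)$ is the unique best approximation to $x$. All points of the ray from this point through $x$ have the same coordinates $a$ and $s$. Hence $G$ is an existence set and a $\tau_C$-sun, and so it is $\tau_C$-regular.

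The functionals
$$x_1^*=\left(-\tfrac35,-\tfrac45,1\right),\qquad x_2^*=\left(\tfrac45,-\tfrac35,-1\right)$$
are extreme points of the cylinder $C^\circ$. Take $g_0=(0,1,5)$, $g=(-14,1,-5)$ and $x=(3,5,4)$. Then
$$\Sigma_{g_0-x}=\{x_1^*\},\qquad x_1^*(g_0-g)=\tfrac85,\qquad x_2^*(g_0-g)=\tfrac65,$$
so $A=\{x_1^*,x_2^*\}$ is admissible. But $4x_1^*+3x_2^*=(0,-5,1)$ vanishes on $G$ near $g_0$. Thus no $g'\in G$ near $g_0$ satisfies $x_i^*(g_0-g')>0$ for both $i$, and $G$ is not strongly $\tau_C$-regular.

In place of strong regularity we shall use best approximations to the points $x_\lambda$ with $\lambda<1$. If $g\in\mathrm P_G^C(x_\lambda)$, then $p_C(g-x_\lambda)\le p_C(g_0-x_\lambda)=\lambda p_C(g_0-x)$. Therefore
$$\|g-g_0\|\le\frac{2\lambda}{\mu}\,p_C(g_0-x).\tag{3.2}$$
The next lemma shows that, if such a $g$ is solar with respect to $x_\lambda$ and satisfies (3.1), then it determines a new point $y$ to which $g_0$ itself is a best approximation.

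**Lemma 3.1.** *Let $0<\lambda<1$. Suppose that $g\in G$ satisfies (3.1) and that $(x_\lambda,g)$ satisfies the $\tau_C$-KC. Put*
$$z=g_0-x,\qquad v=g-g_0,\qquad\varphi(t)=p_C(z+tv),\qquad\rho=\tau_C(x_\lambda;G)/\lambda.$$
*Let $1<t_0<1/\lambda$ and $0<s\le\lambda$, and put $y=g_0-s(z+t_0v)$. Then the following assertions hold.*

**(i)** *$\varphi(t)=\rho=\min_{\mathbb R}\varphi$ for all $t\in[1,1/\lambda]$. In particular, $p_C(g-x)=\rho$.*

**(ii)** *$g_0\in\mathrm P_G^C(y)$ and $\tau_C(y;G)=s\rho$.*

**(iii)** *For each $h\in\mathrm P_G^C(y)$ there is $x^*\in\Sigma_{h-y}$ with $x^*(v)=0$ and $x^*(z)=\rho$.*

*Proof.* Put $w=z+v/\lambda$, so that $g-x_\lambda=\lambda w$. Then $\Sigma_{g-x_\lambda}=\Sigma_w$. Moreover $p_C(w)=\rho$, because $g\in\mathrm P_G^C(x_\lambda)$ by Proposition 3.1(i).

By (3.1), there is $x_1^*\in\Sigma_{z+v}$ with $x_1^*(v)\ge0$. The $\tau_C$-KC for $(x_\lambda,g)$, tested at $g_0$, gives $x_2^*\in\Sigma_w$ with $x_2^*(v)\le0$. Since $1<1/\lambda$, Proposition 2.1(i) yields
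$$x^*(v)\ge x_1^*(v)\ge0,\quad\forall\,x^*\in\Sigma_w.\tag{3.3}$$
Hence $x_1^*(v)=x_2^*(v)=0$. By Proposition 2.1(ii), both $1$ and $1/\lambda$ minimize the convex function $\varphi$. This proves (i).

Now let $h\in G$. By the $\tau_C$-KC for $(x_\lambda,g)$, there is $x^*\in\Sigma_w$ with $x^*(h-g)\ge0$. We have
$$h-y=(h-g)+sw+\kappa v,\quad\text{where }\kappa:=1-s(1/\lambda-t_0)>0.$$
Together with (3.3), this gives
$$p_C(h-y)\ge x^*(h-y)=x^*(h-g)+s\rho+\kappa x^*(v)\ge s\rho.\tag{3.4}$$
Since $p_C(g_0-y)=s\varphi(t_0)=s\rho$, assertion (ii) follows.

If $h\in\mathrm P_G^C(y)$, equality holds throughout (3.4). Thus $x^*\in\Sigma_{h-y}$ and $x^*(v)=0$, and then $x^*(z)=x^*(w)=\rho$. This proves (iii). □

**Theorem 3.1.** *Let $g_0$ be a $\tau_C$-solar point of $G$. Suppose that there are $\lambda_n\in(0,1)$ with $\lambda_n\to0$ and points $g_n\in\mathrm P_G^C(x_{\lambda_n})$ such that $g_n$ is $\tau_C$-solar with respect to $x_{\lambda_n}$. Then the following are equivalent.*

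**(i)** *$(x,g_0)$ satisfies the $\tau_C$-KC.*

**(ii)** *$g_0\in\mathrm P_G^C(x)$.*

**(iii)** *$(x,g_0)$ satisfies the $\tau_C$-PC.*

**(iv)** *$(x,g_0)$ satisfies the local weak $\tau_C$-PC.*

*Proof.* Proposition 3.1 gives (i)⟺(ii)⟹(iii), and (iii)⟹(iv) is obvious.

**(iv)⟹(ii).** By (3.2), $g_n\to g_0$. Hence $g_n$ satisfies (3.1) for all large $n$; fix such an $n$. By Proposition 3.1(ii), Lemma 3.1 applies with $\lambda=\lambda_n$ and $g=g_n$. We use its notation, with any permitted $t_0$ and $s$.

By Lemma 3.1(ii), $g_0\in\mathrm P_G^C(y)$. As $g_0$ is a $\tau_C$-solar point, $(y,g_0)$ satisfies the $\tau_C$-KC. Thus, for any $h\in G$, there is
$$x^*\in\Sigma_{g_0-y}=\Sigma_{z+t_0v}\quad\text{with}\quad x^*(h-g_0)\ge0.$$
The function $\varphi$ is constant near $t_0$, so $x^*(v)=0$ by Proposition 2.1(i). Hence $x^*(z)=\varphi(t_0)=\rho$, and
$$p_C(h-x)\ge x^*(h-g_0)+x^*(z)\ge\rho=p_C(g_n-x).$$
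Therefore $p_C(g_n-x)\le\tau_C(x;G)$ for all large $n$. Letting $n\to\infty$ gives (ii). □

Our main result is the following global version, which extends [9, Corollary 3.1] for existence sets.

**Theorem 3.2.** *Let $G$ be an existence set. Then the following are equivalent.*

**(i)** *$G$ is a $\tau_C$-sun.*

**(ii)** *$G$ is $\tau_C$-regular.*

**(iii)** *Every pair $(x,g_0)\in X\times G$ which satisfies the $\tau_C$-PC satisfies the $\tau_C$-KC.*

**(iv)** *For every pair $(x,g_0)\in X\times G$,*
$$\tau_C\text{-KC}\iff g_0\in\mathrm P_G^C(x)\iff\tau_C\text{-PC}\iff\text{local weak }\tau_C\text{-PC}.$$

*Proof.* The equivalence (i)⟺(ii) is Proposition 3.1(iii), and (iv)⟹(iii) is obvious.

**(i)⟹(iv).** Every $x_\lambda$ has a best $\tau_C$-approximation, and every point of $G$ is $\tau_C$-solar. So Theorem 3.1 applies to every pair.

**(iii)⟹(i).** If $g_0\in\mathrm P_G^C(x)$, then $(x,g_0)$ satisfies the $\tau_C$-PC, and hence the $\tau_C$-KC. By Proposition 3.1(ii), $g_0$ is $\tau_C$-solar with respect to $x$. □

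Since $p_C$ is coercive and weakly lower semicontinuous, nonempty weakly closed subsets of reflexive spaces are existence sets. This gives the following corollary.

**Corollary 3.1.** *The equivalences in Theorem 3.2(iv) hold for every weakly closed $\tau_C$-regular set in a reflexive space. In particular, they hold for every closed $\tau_C$-regular set in a finite-dimensional space.*

We end the section by showing that existence cannot be replaced by closedness. The construction uses the classical device of a functional which does not attain its norm.

**Example 3.2.** *There are a Banach space $X$ with unit ball $C$, a closed $\tau_C$-regular set $G$ and a point $g_0\in G\setminus\mathrm P_G^C(0)$ such that $(0,g_0)$ satisfies the $\tau_C$-PC.*

*Step 1: a planar set.* Let
$$e=(0,1),\qquad v_k=\Big(\frac1{k!},\sqrt{1-\frac1{(k!)^2}}\Big)\quad(k\ge1).$$
Let $D$ be the closed convex hull of all points obtained from the $v_k$ by changing signs of coordinates. Let $q$ be the norm on $\mathbb R^2$ with unit ball $D$. The only supporting line of $D$ at $e$ is horizontal, and it meets $D$ only at $e$.

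Each segment $[v_k,v_{k+1}]$ is an edge of $D$. Let $\eta_k$ be the linear functional equal to $1$ on it, and put $\rho_k=\eta_k(e)\in(0,1)$. On the open cone $Q_k=\{\alpha v_k+\beta v_{k+1}:\alpha,\beta>0\}$ we have $q=\eta_k$. Define
$$V=\{u:q(u)>1\}\cup\bigcup_{k\ge1}\{u\in Q_k:q(u)>\rho_k\}.$$
This set is open and $e\notin V$. Moreover, with $q^*$ denoting the dual norm,
$$u\in V\cup\{e\},\quad\eta(u)=q^*(\eta)q(u)\quad\Longrightarrow\quad\eta(e)\le\eta(u).\tag{3.5}$$
This is clear if $q(u)\ge1$. Otherwise $u\in Q_k$ and $q(u)>\rho_k$ for some $k$, and $\eta$ is a nonnegative multiple of $\eta_k$.

We claim that every open $q$-ball $O$ with $e$ on its boundary meets $V$. This is obvious if $O\not\subseteq D$. If $O\subseteq D$, the horizontal line through $e$ supports $O$, so $O=e+d(\operatorname{int}D-e)$, where $d$ is the radius. The points $e$, $\rho_kv_{k+1}$ and $\rho_kv_k$ lie on the line $\eta_k=\rho_k$. Comparing first coordinates gives
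$$\rho_kv_{k+1}=e+\frac1{k+1}(\rho_kv_k-e).$$
Since $\rho_kv_k\in\operatorname{int}D$, we have $\rho_kv_{k+1}\in O$ for large $k$. This point lies in the closure of $V$, and the claim follows.

The centers of the balls of radius $1/n$ with $e$ on the boundary form a compact set. So there is a finite set $M_n\subseteq V$, within $q$-distance $2/n$ of $e$, which meets all these open balls. The set $M=\{e\}\cup\bigcup_nM_n$ is compact, and
$$d>0,\quad q(e-y)\le d\quad\Longrightarrow\quad q(u-y)<d\ \text{ for some }u\in M.\tag{3.6}$$
Indeed, if $q(e-y)<d$, take $u=e$. Otherwise shrink the ball about $e$ to a radius $1/n\le d$ and use $M_n$.

*Step 2: the set $G$.* Define
$$\Gamma(u)=\frac{\operatorname{dist}(u,M)}{\operatorname{dist}(u,\mathbb R^2\setminus V)}\quad(u\in V),\qquad\Gamma(e)=0,$$
and $\Gamma=+\infty$ elsewhere. Then $\Gamma$ is nonnegative, continuous on $V$ and zero on $M$. It tends to $+\infty$ at each point outside $V\cup\{e\}$. Hence it is lower semicontinuous.

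Let $X=\mathbb R^2\times c_0$ with $\|(u,\xi)\|=\max\{q(u),\|\xi\|_\infty\}$. The functional $f(\xi)=\sum_{j\ge1}2^{-j}\xi_j$ has norm one and does not attain its norm on $c_0$. The set
$$G=\{(u,\xi):\Gamma(u)\le f(\xi)\}$$
is closed.

Let $(u,\xi)\in G$ be at distance $d>0$ from a point $(y,\zeta)\in X$. Since $f(\xi)<f(\zeta)+d$, there is $\xi'$ with
$$\|\xi'-\zeta\|_\infty<d\quad\text{and}\quad f(\xi')>f(\xi)\ge\Gamma(u).$$
There is also $u'$ with $q(u'-y)<d$ and $\Gamma(u')<f(\xi')$. If $u\in V$, move $u$ slightly towards $y$; if $u=e$, use (3.6). Then $(u',\xi')\in G$ is at distance less than $d$ from $(y,\zeta)$. Thus no point outside $G$ has a best approximation. Consequently $G$ is a $\tau_C$-sun, and hence $\tau_C$-regular.

*Step 3: the Papini condition.* Let $g_0=(e,0)$, let $g=(u,\xi)\in G$, and let $x^*=(\eta,\xi^*)\in\Sigma_g$. Then $\eta(u)=q^*(\eta)q(u)$ and $\xi^*(\xi)=\|\xi^*\|\|\xi\|_\infty\ge0$. By (3.5),
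$$x^*(g_0-g)=\eta(e-u)-\xi^*(\xi)\le0.$$
So $(0,g_0)$ satisfies the $\tau_C$-PC. However, (3.6) gives $u\in M$ with $q(u)<1=\|g_0\|$, and $(u,0)\in G$. Hence $g_0\notin\mathrm P_G^C(0)$.

## 4 Faces of C and the Papini condition for τ_C-B-suns

We recall the following notion from [9]; see also [4].

**Definition 4.1.** *$G$ is a $\tau_C$-B-sun if every $x\in X$ has at least one best $\tau_C$-approximation which is $\tau_C$-solar with respect to $x$.*

On a $\tau_C$-B-sun which is not a $\tau_C$-sun, some best approximation violates the $\tau_C$-KC. It is therefore natural to ask whether the $\tau_C$-PC characterizes best approximations from such sets. Theorem 3.1 answers this when $g_0$ is a $\tau_C$-solar point. For the other points we need information on the faces of $C$.

**Definition 4.2.** *For $x^*\in C^\circ$, let $F(x^*)=\{u\in C:x^*(u)=1\}$. The nonempty sets of this form are the exposed faces of $C$. For $z\in X$, put*
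$$R(z)=\{x^*(z):x^*\in C^\circ,\ \dim F(x^*)\ge2,\ z\in\operatorname{span}F(x^*)\}\cap(0,\infty).$$

**Proposition 4.1.** *Let $G$ be a $\tau_C$-B-sun, and suppose that $(x,g_0)$ satisfies the weak $\tau_C$-PC. Then $R(g_0-x)$ contains every number $\rho$ with*
$$\tau_C(x;G)<\rho<p_C(g_0-x).\tag{4.1}$$

*Proof.* Put $z=g_0-x$. For each $\lambda\in(0,1)$, Definition 4.1 and Proposition 3.1(ii) give $g_\lambda\in G$ such that $(x_\lambda,g_\lambda)$ satisfies the $\tau_C$-KC. By Lemma 3.1(i) and (3.2),
$$\tau_C(x_\lambda;G)/\lambda=p_C(g_\lambda-x)\to p_C(z)\quad\text{as }\lambda\to0.$$
The function $\lambda\mapsto\tau_C(x_\lambda;G)/\lambda$ is continuous on $(0,1]$ and equals $\tau_C(x;G)$ at $\lambda=1$. So, given $\rho$ as in (4.1), it takes the value $\rho$ at some $\lambda\in(0,1)$. Apply Lemma 3.1 to this $\lambda$ and $g=g_\lambda$, and keep its notation.

Since $\varphi(0)>\rho=\varphi(1)$, we have $v\ne0$. The set of minimizers of $\varphi$ is thus a compact interval $[t_-,t_+]$, with
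$$0<t_-\le1<t_0<1/\lambda\le t_+.$$
Take $s\in(0,\lambda]$ so small that $s(t_+-t_0)<t_-$. For the corresponding point $y$, choose $h\in\mathrm P_G^C(y)$ such that $(y,h)$ satisfies the $\tau_C$-KC. Let $x^*$ be given by Lemma 3.1(iii). Then $F(x^*)$ contains the point $(h-y)/(s\rho)$ and the nondegenerate segment
$$S=\{(z+tv)/\rho:t_-\le t\le t_+\}.$$
In particular, $z\in\operatorname{span}F(x^*)$. Since $x^*(z)=\rho>0$, it remains to show that $\dim F(x^*)\ge2$.

Suppose not. Then $F(x^*)=S$, so $h-y=s(z+tv)$ for some $t\in[t_-,t_+]$. This means that
$$h=g_0+\theta v,\quad\text{where }\theta=s(t-t_0)<t_-.$$
Since $\varphi(\theta)>\varphi(t_-)$, Proposition 2.1(i) gives $y^*(v)<0$ for all $y^*\in\Sigma_{z+\theta v}=\Sigma_{h-x}$. If $\theta>0$, then $y^*(g_0-h)=-\theta y^*(v)>0$ for all these $y^*$, contrary to the weak $\tau_C$-PC. Hence $\theta\le0$, and so $t\le t_0<t_+$.

Let $g'\in G$. By the $\tau_C$-KC for $(y,h)$, there is $y^*\in\Sigma_{h-y}=\Sigma_{z+tv}$ with $y^*(g'-h)\ge0$. As $t<t_+$ and $\varphi(t)=\varphi(t_+)$, Proposition 2.1(i) gives $y^*(v)\le0$. Since $\theta-t<0$, we obtain
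$$p_C(g'-x)\ge y^*(g'-x)\ge y^*(h-x)=y^*(z+tv)+(\theta-t)y^*(v)\ge\rho.$$
Thus $\tau_C(x;G)\ge\rho$, which contradicts (4.1). □

The idea of relating segments on a convex surface to critical points of differences of convex functions is taken from Pavlica and Zajíček [13]. The Sard property of such functions in the plane goes back to Landis [8]. We prove the form needed here.

**Lemma 4.1.** *If $\dim X\le5$, then $R(z)$ has Lebesgue measure zero for every $z\in X$.*

*Proof.* We may assume that $z\ne0$. Identify $X$ with $\mathbb R\times\mathbb R^m$, where $m\le4$, so that $z=(1,0)$. Define the convex function
$$H(a)=\max\{u_0+\langle a,u\rangle:(u_0,u)\in C\},\quad a\in\mathbb R^m.$$
Let $\rho=x^*(z)\in R(z)$, with $x^*$ as in Definition 4.2, and write $x^*=\rho(1,a)$. Then $H(a)=1/\rho$, and the projection $D$ of $F(x^*)$ to $\mathbb R^m$ is contained in $\partial H(a)$.

This projection is injective on the hyperplane $x^*=1$. Also, $z/\rho$ lies in the affine hull of $F(x^*)$, because it lies in the span and $x^*(z/\rho)=1$. Hence the affine hull of $D$ is a linear subspace $L$ of some dimension $k\ge2$. Put $d=m-k\le2$.

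After permuting coordinates, we may write $\mathbb R^m=\mathbb R^k\times\mathbb R^d$ so that $L$ projects isomorphically onto $\mathbb R^k$. The image of the convex set $D$ then has nonempty interior. Choose $(\alpha_i,\beta_i)\in D$, for $0\le i\le k$, such that $\alpha_0,\dots,\alpha_k$ are affinely independent points of $\mathbb Q^k$. There are unique real numbers $c_i$ with
$$\sum_ic_i=1,\qquad\sum_ic_i\alpha_i=0.$$
The vector $\sum_ic_i(\alpha_i,\beta_i)$ belongs to $L$ and has first component zero. Therefore $\sum_ic_i\beta_i=0$.

Write $a=(a',a'')$ and define
$$H_i(y)=\inf_{b\in\mathbb R^k}\{H(b,y)-\langle\alpha_i,b\rangle\},\quad y\in\mathbb R^d.$$
Since $(\alpha_i,\beta_i)\in\partial H(a)$, we have
$$H(b,y)-\langle\alpha_i,b\rangle\ge H(a)-\langle\alpha_i,a'\rangle+\langle\beta_i,y-a''\rangle,$$
with equality at $(b,y)=a$. Thus $H_i$ is a finite convex function, and
$$H_i(a'')=H(a)-\langle\alpha_i,a'\rangle,\qquad\beta_i\in\partial H_i(a'').$$

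Consider the convex functions $f_1=\sum_{c_i>0}c_iH_i$ and $f_2=\sum_{c_i<0}|c_i|H_i$. They satisfy $f_1(a'')-f_2(a'')=H(a)=1/\rho$. They also have the common subgradient
$$\beta=\sum_{c_i>0}c_i\beta_i=\sum_{c_i<0}|c_i|\beta_i$$
at $a''$. By Proposition 2.3, $e_{f_1}-e_{f_2}$ has a Lipschitz gradient, and $a''+\beta$ is a critical point with value $1/\rho$. If $d=0$, this function is simply a constant.

The function $e_{f_1}-e_{f_2}$ is determined by $H$, $k$, the permutation and the rational points $\alpha_i$. So only countably many such functions occur as $\rho$ ranges over $R(z)$. By Proposition 2.2, the set $\{1/\rho:\rho\in R(z)\}$ has measure zero, and hence so does $R(z)$. □

We can now prove the main result of this section.

**Theorem 4.1.** *Suppose that either*

**(a)** *$\dim X\le5$, or*

**(b)** *$C$ has at most countably many exposed faces of dimension at least two.*

*Let $G$ be a $\tau_C$-B-sun, $x\in X$ and $g_0\in G$. Then the following are equivalent.*

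**(i)** *$g_0\in\mathrm P_G^C(x)$.*

**(ii)** *$(x,g_0)$ satisfies the $\tau_C$-PC.*

**(iii)** *$(x,g_0)$ satisfies the weak $\tau_C$-PC.*

*Proof.* By Proposition 3.1(i), only (iii)⟹(i) needs proof. Put $z=g_0-x$. If (iii) holds and (i) fails, then $R(z)$ contains a nonempty open interval by Proposition 4.1.

In case (a) this contradicts Lemma 4.1. In case (b), observe that when $z\in\operatorname{span}F(x^*)$, the value $x^*(z)$ is determined by the face $F(x^*)$. Hence $R(z)$ is countable, which is again a contradiction. □

Condition (b) holds for all strictly convex sets $C$, and for all polytopes in any finite dimension. The last example shows that the conclusion can fail when no assumption is made on $X$ or $C$, even if $G$ is compact.

**Example 4.1.** Let $X$ be the space of continuous functions on $[0,1]$ with the maximum norm, and let $C$ be its unit ball. Write $\delta_s$ for evaluation at $s$. Define
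$$\gamma_t(s)=1-s-2\max\{t-s,0\},\qquad G=\{\gamma_t:0\le t\le\tfrac12\}.$$
Then $G$ is a compact arc, and $\gamma_t$ is pointwise nonincreasing in $t$.

Such monotone arcs are known to be $\tau_C$-B-suns (cf. [1]); we include the short argument. Given $x\in X$, put $\alpha(t)=\max(\gamma_t-x)$ and $\beta(t)=\max(x-\gamma_t)$. By continuity, there is $t_0\in[0,\frac12]$ such that
$$\alpha(t_0)\ge\beta(t_0)\ \text{ if }t_0>0,\qquad\beta(t_0)\ge\alpha(t_0)\ \text{ if }t_0<\tfrac12.$$
If $t<t_0$, the first inequality gives $s$ with $\delta_s\in\Sigma_{\gamma_{t_0}-x}$, and $\delta_s(\gamma_t-\gamma_{t_0})\ge0$. If $t>t_0$, the second gives $s$ with $-\delta_s\in\Sigma_{\gamma_{t_0}-x}$, and $-\delta_s(\gamma_t-\gamma_{t_0})\ge0$. So $(x,\gamma_{t_0})$ satisfies the $\tau_C$-KC, and $G$ is a $\tau_C$-B-sun.

Each $\gamma_t$ is nonnegative and attains its maximum $1-t$ only at $s=t$. Thus $\Sigma_{\gamma_t}=\{\delta_t\}$. Since $\delta_t(\gamma_0-\gamma_t)=0$, the pair $(0,\gamma_0)$ satisfies the $\tau_C$-PC. Nevertheless $\|\gamma_0\|=1>\frac12=\|\gamma_{1/2}\|$, so $\gamma_0\notin\mathrm P_G^C(0)$.

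**Remark 4.1.** The bound five comes from Proposition 2.2, and we do not claim that it is optimal. We have not decided whether the conclusion of Theorem 4.1 holds for every $C$ when $6\le\dim X<\infty$.
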